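# A critical dimension for the inverse potential problem in the parabolic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a space-dependent potential in the parabolic equation from final time data, when no admissible set is imposed on the potential. This is the situation of neural network schemes which minimize residuals over unconstrained networks. We ask whether the data alone bound the potential in the maximum norm. For positive initial and final states and sources of arbitrary sign, we prove that they do in dimensions $d\le5$ and do not in any dimension $d\ge6$. The threshold comes from the equation $-\Delta Q=Q^2$, which governs the concentration of potentials. For nonnegative sources and positive boundary values, a different argument gives the bound in every dimension. In both settings where the bound holds, every positive final state with bounded Laplacian and the correct boundary values is produced by a bounded potential, and generically by a finite odd number of them. No smallness, monotonicity or restriction on the final time is needed. Finally, we apply the results to the loss function of Zhang and Zhang.

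**AMS subject classifications:** 35R30, 35K20, 35B45, 35B33.

**Keywords:** inverse potential problem, a priori estimates, critical dimension, existence, neural networks.

## 1. Introduction.

### 1.1. Mathematical model.

Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary, and put $\Omega_T=\Omega\times(0,T]$, $\partial\Omega_T=\partial\Omega\times(0,T]$. For $q\in L^\infty(\Omega)$, let $u=u[q]$ solve

$$
\begin{cases}
(\partial_t-\Delta+q(x))u=F(x,t),&(x,t)\in\Omega_T,\\
u(x,t)=b(x,t),&(x,t)\in\partial\Omega_T,\\
u(x,0)=u_0(x),&x\in\Omega.
\end{cases}\tag{1.1}
$$

The inverse potential problem is to find $q$ from

$$u(x,T)=\varphi(x),\qquad x\in\Omega.\tag{1.2}$$

Zhang and Zhang [19] represent $u$ and $q$ by neural networks and minimize a loss built from the residuals of (1.1)–(1.2) and some of their derivatives. The constant in their error estimate [19, Theorem 4.1] depends on the $L^\infty$ norm of the trained potential. However, this network is unconstrained, and the loss has no penalty on the potential itself. Moreover, the loss contains mollified noisy data, which are not known to come from any potential. This suggests two questions.

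1. Do bounds on these residuals already bound the potential?
2. Can the residuals be made arbitrarily small for all positive final data?

Any smooth pair $(u,q)$ solves (1.1)–(1.2) exactly, once its residuals are added to the data. So the first question asks for an a priori estimate of $\|q\|_{L^\infty}$. Residuals have no sign, so the source must be allowed to change sign. We measure the data in maximum norms, since $L^2$ residuals do not detect a thin spike in $q$.

For positive $u_0$ and $\varphi$ we obtain the following answers.

- The a priori estimate holds for $d\le5$ (Theorem 3.1).
- It fails for every $d\ge6$. For $d\ge7$, even a single smooth data set can be produced by an unbounded sequence of potentials (Theorem 3.2).
- If $F\ge0$ and $b>0$, it holds in every dimension (Theorem 3.3).
- If $d\le5$, or if $F\ge0$ and $b>0$, the inverse problem is solvable for all compatible data (Theorem 4.1). Consequently the infimum of the loss is zero (Theorem 5.1).

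The dimension enters as follows. At $t=T$, equation (1.1) shows that $v=u_t(\cdot,T)$ equals $-q\varphi$ up to a bounded function. The equation for $u_t$ then becomes $-\Delta v\approx v^2/\varphi$ where $v$ is large. The exponent $2$ is Sobolev subcritical exactly when $d\le5$.

### 1.2. Literature.

The classical theory of (1.1)–(1.2) goes back to Rundell [18], Isakov [10], and Prilepko and Kostin [16]. The closest existence result is that of Isakov, who uses a monotone iteration and inequality conditions on the data. Kamynin and Kostin [12] treat time-averaged measurements. Choulli and Yamamoto prove generic local well-posedness [2] and conditional stability for small $T$ [3]. Zhang, Zhang and Zhou [20] prove uniqueness for monotone states, and Lipschitz stability for large $T$, in a class $0\le q\le M$. Recent work includes an extension to variable-exponent subdiffusion [14], and stability when the potential is known on a subdomain [4].

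In the monotone approach, an upper bound for $q$ comes from $u_t\ge0$, and a lower bound comes from the admissible set or from an inequality imposed on $\varphi$. Neither is available here. We do not know of an earlier two-sided estimate or global existence theorem for (1.1)–(1.2) without such conditions, or of a critical dimension for this problem.

Theorem 4.1 can also be read as exact controllability between positive states by one static multiplicative control. For approximate controllability, and for exact controllability to a ground state by time-dependent controls, see Khapalov [13] and Duca, Pozzoli and Urbani [6].

Several tools are borrowed from semilinear elliptic theory. We use the blow-up method and Liouville theorems of Gidas and Spruck [7, 8], the eigenfunction test of Brezis and Turner [1], and the oscillating radial solutions of Joseph and Lundgren [11]. The fixed point map in Section 4 modifies the one in [10, 20].

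### 1.3. Outline.

Section 2 collects facts on the forward problem and on the equation $-\Delta Q=Q^2$. Section 3 contains the a priori estimates and the counterexamples. In Section 4 we prove existence, together with a uniqueness theorem which needs no admissible set. Section 5 returns to the loss function.

## 2. Preliminaries.

### 2.1. The forward problem.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $u(t)$ for $u(\cdot,t)$.

**Assumption 1.** *The functions $F,b,u_0$ are smooth up to the boundary, and $\varphi\in H^2(\Omega)\cap C^1(\overline\Omega)$. On $\partial\Omega$ we have $u_0=b(0)$ and $\varphi=b(T)$. For some $L\ge1$:*

- *$|F|,|F_t|\le L$ on $\Omega_T$, and $|b|,|b_t|,|b_{tt}|\le L$ on $\partial\Omega_T$;*
- *$L^{-1}\le u_0\le L$ and $L^{-1}\le\varphi\le L$ on $\Omega$;*
- *$|\Delta u_0|,|\nabla\varphi|,|\Delta\varphi|\le L$ a.e. on $\Omega$.*

The next condition is used only where stated.

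**Assumption 2.** *$F\ge0$ on $\Omega_T$ and $b\ge L^{-1}$ on $\partial\Omega_T$.*

Let $\mathcal L=-\Delta+q$, let $A$ be its self-adjoint Dirichlet realization, and put $P_t=e^{-tA}$. The kernel of $P_t$ is symmetric and nonnegative, and is at most $e^{t\|q\|_\infty}$ times the Dirichlet heat kernel. Hence

$$\|P_tf\|_\infty\le e^{t\|q\|_\infty}(4\pi t)^{-d/(2p)}\|f\|_p.\tag{2.1}$$

Extend $b$ smoothly to $\overline\Omega\times[0,T]$ with $b(0)=u_0$, and set $f=F-b_t-\mathcal Lb$. Then

$$u(t)=b(t)+\int_0^tP_sf(t-s)\,ds,\qquad u_t(t)=b_t(t)+P_tf(0)+\int_0^tP_sf_t(t-s)\,ds,\tag{2.2}$$

and $u\in C^1([0,T];L^2)\cap C([0,T];H^2)$. Expand $P_t$ in its Duhamel series and use $\|e^{t\Delta}f\|_{C^1}\le Ct^{-1/2}\|f\|_\infty$. This shows that $q\mapsto u[q](T)$ and $q\mapsto u_t[q](T)$ are analytic maps from $L^\infty(\Omega)$ to $C^1(\overline\Omega)$, bounded on bounded sets. In particular, they are compact as maps into $L^\infty(\Omega)$.

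For $t\ge0$ define

$$z(t)=1-\int_0^tP_sq\,ds,\qquad h(t)=z(t)-P_t1.$$

Both functions solve the homogeneous equation with boundary value $1$, and $z(0)=1$, $h(0)=0$. The maximum principle gives $0<h(t)\le z(t)\le e^{t\|q\|_\infty}$ for $t>0$. Directly from the definitions,

$$z(t+s)=P_tz(s)+h(t),\qquad h(t+s)=P_th(s)+h(t).\tag{2.3}$$

The function $u_t$ is a weak solution of (1.1) with source $F_t$, boundary value $b_t$ and initial value $F(0)-\mathcal Lu_0$. By comparison,

$$|u_t(T)-P_su_t(T-s)|\le L\Big(h(s)+\int_0^sP_r1\,dr\Big),\qquad0<s\le T.\tag{2.4}$$

Finally, if (1.2) holds, then $q\varphi=\Delta\varphi+F(T)-u_t(T)$. Therefore

$$|q+u_t(T)/\varphi|\le2L^2.\tag{2.5}$$

### 2.2. The Lane–Emden equation.

We use the following theorems of Gidas and Spruck. Let $n\ge3$ and $1<p<(n+2)/(n-2)$. Every nonnegative classical solution of $-\Delta V=V^p$ in $\mathbb R^n$ is zero [7]. The same holds in a half-space, if $V$ is continuous up to the boundary and vanishes there [8].

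**Lemma 2.1.** *Let $d\le5$ and $c>0$, and let $D$ be $\mathbb R^d$ or a half-space. If $V\in C^2(D)\cap C(\overline D)$ is bounded, vanishes on $\partial D$ and satisfies $-\Delta V=cV^2$, then $V=0$.*

*Proof.* Suppose $\inf V=-a<0$. For small $\varepsilon>0$, the function $V+\varepsilon|x|^2$ attains its minimum at an interior point $x_\varepsilon$, and $V(x_\varepsilon)\to-a$. At that point $cV^2=-\Delta V\le2d\varepsilon$, which is impossible as $\varepsilon\to0$. Thus $V\ge0$.

Now apply the theorems above to $cV$ with $p=2$ and $n=\max\{d,3\}$, adding dummy variables if $d<3$. ∎

The next lemma is classical, see [11]. We include its short proof.

**Lemma 2.2.** *For $d\ge6$ there is a smooth radial solution of $-\Delta Q=Q^2$ in $\mathbb R^d$ with $Q(0)=1$ and $0<Q(x)\le3(d-4)|x|^{-2}$. If $d=7$, then $r_n^2Q(r_n)=6$ for some sequence $r_n\to\infty$.*

*Proof.* Take the local radial solution with $Q(0)=1$ and put $y(s)=e^{2s}Q(e^s)$. Then

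$$y''+(d-6)y'-2(d-4)y+y^2=0.$$

The energy $E=\frac12(y')^2-(d-4)y^2+\frac13y^3$ tends to $0$ as $s\to-\infty$, and $E'=-(d-6)(y')^2\le0$. Hence $E\le0$ and $y\le3(d-4)$. A zero of $y$ would force $y'=0$ there, and so $y\equiv0$. Thus $y$ is positive and global.

For $d=7$ the energy strictly decreases, so $(y,y')$ converges to the only equilibrium of negative energy, $(6,0)$. The function $W=e^{s/2}(y-6)$ solves $W''+(y-\frac14)W=0$. By Sturm's comparison theorem it has arbitrarily large zeros. ∎

## 3. A priori estimates.

In the estimates of this section, Assumption 1 holds and $q\in L^\infty(\Omega)$ is any solution of (1.1)–(1.2). The constants $C$ depend only on $\Omega,T,L$, and never on $q$.

### 3.1. Spectral bound and time regularity.

**Lemma 3.1.** *There is $\omega_0=\omega_0(L,T)>0$ such that $A\ge-\omega_0$.*

*Proof.* Suppose the lowest eigenvalue of $A$ is $-\mu<0$, with eigenfunction $\phi\ge0$. Since $\partial_n\phi\le0$ on $\partial\Omega$, Green's formula gives

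$$\frac d{dt}(u,\phi)=\mu(u,\phi)+(F,\phi)+\int_{\partial\Omega}b\,|\partial_n\phi|\,dS.$$

Multiplying by $e^{-\mu t}$ and integrating, we get

$$\Big(e^{-\mu T}\varphi-u_0-\int_0^Te^{-\mu t}F\,dt,\ \phi\Big)=\int_{\partial\Omega}|\partial_n\phi|\int_0^Te^{-\mu t}b\,dt\,dS.\tag{3.1}$$

Put $\gamma=L^{-1}-Le^{-\mu T}-L/\mu$. The function paired with $\phi$ on the left is at most $-\gamma$. On $\partial\Omega$,

$$\mu\int_0^Te^{-\mu t}b\,dt=u_0-e^{-\mu T}b(T)+\int_0^Te^{-\mu t}b_t\,dt\ge\gamma.$$

So (3.1) forces $\gamma\le0$, which bounds $\mu$ from above. ∎

**Lemma 3.2.** *Let $N=1+\|q\|_2$. For $0<s\le\min\{T/2,1/2\}$,*

$$\|u_t(T)-u_t(T-s)\|_2\le CNs\log(1/s).$$

*Proof.* Put $\omega=\omega_0+1$. Since $A+\omega\ge1$, the operator $\mathcal L+\omega$ satisfies the weak maximum principle, as one sees by testing with the negative part.

Let $B(t)$ solve $(\mathcal L+\omega)B(t)=0$ with boundary value $b(t)$. The solution with boundary value $1$ is $Z=1-(A+\omega)^{-1}(q+\omega)$, and $\|Z\|_2\le CN$. By comparison, $|\partial_t^jB|\le LZ$ for $j=0,1,2$.

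The function $w=u-B$ satisfies $w_t+Aw=g$ with $g=F-B_t+\omega B$. The $L^2$ norms of $w(0)$, $g(t)$ and $g_t(t)$ are at most $CN$, and

$$u_t(t)=B_t(t)-AP_tw(0)+P_tg(0)+\int_0^tP_{t-r}g_t(r)\,dr.$$

By Lemma 3.1 and the spectral theorem, the first three terms are Lipschitz from $[T/2,T]$ to $L^2$, with constant $CN$. For the same reason, $\|P_{r+s}-P_r\|_{L^2\to L^2}\le C\min\{1,s/r\}$ for $0<r\le T$. So the increment of the last term is bounded by

$$CN\Big(s+\int_0^T\min\{1,s/r\}\,dr\Big)\le CNs\log(1/s).\qquad∎$$

### 3.2. The estimate up to dimension five.

**Theorem 3.1.** *Let $d\le5$. Under Assumption 1, every solution $q\in L^\infty(\Omega)$ of (1.1)–(1.2) satisfies*

$$\|q\|_\infty\le C(\Omega,T,L).\tag{3.2}$$

*Proof.* Put $v=u_t(T)$ and $m=\|v\|_\infty$. By (2.5) it suffices to bound $m$, so we may assume that $m$ is large. Then (2.5) gives

$$\|q\|_\infty\le Cm,\qquad\|v\|_2\le CN,\qquad N\le C(1+\|v\|_2).$$

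Set $\tau=1/m$.

*Step 1: a sublinear bound for $N$.* Let $\bar v=m\,(u(T)-u(T-\tau))$. Then $|\bar v|\le L$ on $\partial\Omega$, and

$$\mathcal L\bar v=m\big(F(T)-F(T-\tau)\big)-m\big(u_t(T)-u_t(T-\tau)\big).$$

Lemma 3.2 yields $\|\mathcal L\bar v\|_2\le CN\log m$ and $\|\bar v-v\|_2\le CNm^{-1}\log m$. Therefore

$$-\Delta\bar v-v^2/\varphi=\mathcal L\bar v-q(\bar v-v)-(q+v/\varphi)v$$

has $L^2$ norm at most $CN\log m$.

We test with the first Dirichlet eigenfunction $e_1>0$ of $-\Delta$, whose eigenvalue is $\mu_1$. Green's formula gives

$$\int_\Omega(-\Delta\bar v)e_1=\mu_1\int_\Omega\bar ve_1+\int_{\partial\Omega}\bar v\,\partial_ne_1\,dS\le CN.$$

Since $e_1\ge c\operatorname{dist}(\cdot,\partial\Omega)$, we obtain

$$\int_\Omega v^2\operatorname{dist}(x,\partial\Omega)\,dx\le CN\log m.$$

Split $\Omega$ at distance $\rho$ from the boundary. For every $\rho>0$ this gives

$$\|v\|_2^2\le C\rho m^2+C\rho^{-1}N\log m.$$

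With $\rho=(N\log m)^{1/2}/m$ we get $N^2\le Cm(N\log m)^{1/2}$, that is,

$$N\le Cm^{2/3}(\log m)^{1/3}.\tag{3.3}$$

*Step 2: reduction to an elliptic equation.* Let $\tau\le s\le2\tau$, so that $s\|q\|_\infty\le C$. By (2.4), (2.1), Lemma 3.2 and (3.3),

$$
\begin{aligned}
\|v-P_sv\|_\infty&\le\|u_t(T)-P_su_t(T-s)\|_\infty+\|P_s(u_t(T-s)-u_t(T))\|_\infty\\
&\le C+Cm^{d/4}Nm^{-1}\log m\\
&\le Cm^{11/12}(\log m)^{4/3}.
\end{aligned}
$$

The last inequality uses $d\le5$. Define

$$\tilde v=m\int_\tau^{2\tau}P_sv\,ds.$$

This function lies in the domain of $A$, and $A\tilde v=m(P_\tau v-P_{2\tau}v)$. Hence $\|\tilde v-v\|_\infty=o(m)$ and $\|A\tilde v\|_\infty=o(m^2)$ as $m\to\infty$, uniformly in the data. Together with (2.5), this gives

$$\|\Delta\tilde v+\tilde v^2/\varphi\|_\infty=o(m^2),\qquad\|\tilde v\|_\infty=(1+o(1))m,\qquad\tilde v|_{\partial\Omega}=0.\tag{3.4}$$

*Step 3: blow-up.* Suppose that $m_k\to\infty$ along a sequence of data and solutions with the same $L$. Let $x_k$ be a maximum point of $|\tilde v_k|$, and put

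$$V_k(\xi)=m_k^{-1}\tilde v_k(x_k+m_k^{-1/2}\xi),\qquad\xi\in\Omega_k=m_k^{1/2}(\Omega-x_k).$$

By (3.4), $V_k$ and $\Delta V_k$ are uniformly bounded, $V_k=0$ on $\partial\Omega_k$, and $|V_k(0)|\to1$. Interior and boundary $W^{2,p}$ estimates give a uniform Lipschitz bound for $V_k$. In particular, $\operatorname{dist}(0,\partial\Omega_k)$ stays away from zero.

Along a subsequence, $\Omega_k$ converges to a domain $D$ which is $\mathbb R^d$ or a half-space, and $V_k$ converges locally uniformly to a bounded Lipschitz function $V$ vanishing on $\partial D$. Since $|\nabla\varphi_k|\le L$, we may also assume that $1/\varphi_k(x_k+m_k^{-1/2}\xi)$ converges locally uniformly to a constant $c>0$.

By (3.4), $-\Delta V=cV^2$ in $D$, in the sense of distributions and hence classically. As $|V(0)|=1$, this contradicts Lemma 2.1. ∎

### 3.3. Failure from dimension six.

**Theorem 3.2.** *Let $T>0$.*

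*(i) Let $d\ge6$ and let $\Omega$ be arbitrary. There are sources $F_n$, bounded in $C^k(\overline\Omega\times[0,T])$ for every $k$, and smooth potentials $q_n$ which solve (1.1)–(1.2) with $F=F_n$ and $u_0=b=\varphi=1$, such that $\|q_n\|_\infty\to\infty$. Thus (3.2) is false.*

*(ii) Let $d\ge7$. There are a domain $\Omega$ and one smooth data set satisfying Assumption 1, for which (1.1)–(1.2) has smooth solutions $q_n$ with $\|q_n\|_\infty\to\infty$.*

*Proof.* Put $\kappa=2\pi/T$. If $-\Delta Q_n=Q_n^2$, then the function

$$U_n(x,t)=\cos\kappa t+\kappa^{-1}Q_n(x)\sin\kappa t$$

satisfies

$$(\partial_t-\Delta-Q_n)U_n=-\kappa\sin\kappa t,\qquad U_n(0)=U_n(T)=1.\tag{3.5}$$

The right-hand sides in (3.5) do not depend on $Q_n$.

(i) Fix $x_0\in\Omega$ and put $Q_n(x)=n^2Q(n(x-x_0))$, with $Q$ from Lemma 2.2. Then $Q_n(x_0)=n^2$ and $Q_n\le3(d-4)|x-x_0|^{-2}$. By interior elliptic estimates, each derivative of $Q_n$ is bounded uniformly in $n$ on compact subsets of $\mathbb R^d\setminus\{x_0\}$.

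Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $x_0$, and set

$$q_n=-Q_n,\qquad u_n=1+\chi(U_n-1),\qquad F_n=(\partial_t-\Delta+q_n)u_n.$$

Then $u_n=1$ on $\partial\Omega_T$ and at $t=0,T$. In a fixed neighborhood of $x_0$ we have $F_n=-\kappa\sin\kappa t$, and outside it all derivatives of $F_n$ are uniformly bounded.

(ii) For $d=7$, let $\Omega$ be the unit ball and put $Q_n(x)=r_n^2Q(r_nx)$, with $r_n$ from Lemma 2.2. Then $Q_n=6$ on $\partial\Omega$ and $Q_n(0)\to\infty$. By (3.5), all the potentials $q_n=-Q_n$ have the data

$$F=-\kappa\sin\kappa t,\qquad b=\cos\kappa t+6\kappa^{-1}\sin\kappa t,\qquad u_0=\varphi=1.\tag{3.6}$$

For $d\ge8$, write $x=(x',x'')\in\mathbb R^6\times\mathbb R^{d-6}$ and put

$$X=(x',|x''|-2)\in\mathbb R^7,\qquad\Omega=\{x:|X|<1\},\qquad\alpha=|x''|^{-(d-7)/2}.$$

For any function $U$ of $X$, the first order terms cancel in $\Delta(\alpha U)$, so that $\Delta(\alpha U)=\alpha\Delta_XU+U\Delta\alpha$. Hence $u_n=\alpha U_n(X,t)$ and $q_n=\Delta\alpha/\alpha-Q_n(X)$ solve (1.1)–(1.2) with the data (3.6) multiplied by $\alpha$. ∎

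### 3.4. Nonnegative sources.

A sign condition restores the estimate in all dimensions. No Liouville theorem is used here. Instead, the symmetry of $P_t$ lets us gain integrability one power at a time.

**Lemma 3.3.** *Under Assumptions 1 and 2, we have $z(T)\le L^2$, and the function $Y=\int_0^Tz(t)\,dt$ satisfies $\|Y\|_p\le C_p$ for every $p<\infty$.*

*Proof.* Put $K=L^2$. Comparison gives

$$L^{-1}z(T)\le\varphi\le L\Big(z(T)+\int_0^TP_s1\,ds\Big).$$

Hence

$$P_T1+h(T)=z(T)\le K,\qquad1\le K\Big(z(T)+\int_0^TP_s1\,ds\Big).\tag{3.7}$$

By (2.3), $h$ is nondecreasing in time. So $z(t)\le P_t1+K$ for $t\le T$, and Lemma 3.1 gives $\|Y\|_2\le C$.

*Step 1: a pointwise inequality.* Apply $P_t$ to the second inequality in (3.7) and add $h(t)$. By (2.3),

$$z(t)\le K\Big(z(t+T)+\int_t^{t+T}z(s)\,ds\Big).$$

Put $I(t)=\int_t^Tz\,ds$ and $Y_1=\int_T^{2T}z\,ds$. For $0\le t\le T$ we obtain

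$$-\partial_t(e^{Kt}I)\le Ke^{KT}\big(z(t+T)+Y_1\big).$$

Integration gives $Y\le CY_1$. Since $Y_1=P_TY+Th(T)$ by (2.3), it follows that

$$Y\le C(1+P_TY).\tag{3.8}$$

*Step 2: a weighted estimate.* Fix $0\le s<T$ and put $a=z(s)$. By (2.3), $P_{T-s}a\le z(T)\le K$. Let $k$ be the kernel of $P_{T-s}$. By symmetry,

$$
\begin{aligned}
\|P_{(T-s)/2}(\sqrt a\,f)\|_2^2&=\iint k(x,y)\sqrt{a(x)a(y)}\,f(x)f(y)\,dx\,dy\\
&\le\iint k(x,y)\,a(y)f(x)^2\,dx\,dy\le K\|f\|_2^2.
\end{aligned}
$$

Taking adjoints, we find that $f\mapsto\sqrt a\,P_{(T-s)/2}f$ has norm at most $\sqrt K$ in $L^2$. Compose this map with $P_{(T+s)/2}$, use Lemma 3.1, and integrate the squared estimate in $s$. This gives

$$\int_\Omega Y(P_Tf)^2\le C\int_\Omega f^2.\tag{3.9}$$

*Step 3: iteration.* Let $p\ge2$. Since $P_T1\le K$, Hölder's inequality gives $(P_TY)^{p/2}\le K^{p/2-1}P_T(Y^{p/2})$. By (3.8), and (3.9) with $f=Y^{p/2}$,

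$$\int_\Omega Y^{p+1}\le C_p\int_\Omega Y\big(1+(P_TY)^p\big)\le C_p\Big(1+\int_\Omega Y^p\Big).$$

Induction from $p=2$ finishes the proof. ∎

**Theorem 3.3.** *Under Assumptions 1 and 2, estimate (3.2) holds in every dimension.*

*Proof.* Put $g=\Delta u_0-qu_0$, so that $u_t(0)=g+F(0)$. By (2.4) with $s=T$, (2.5) and (3.7),

$$|q|\le C(1+Y+|P_Tg|).\tag{3.10}$$

Consider $\bar u(t)=u_0+\int_0^tP_sg\,ds$. It solves the homogeneous equation with initial and boundary value $u_0$. Hence $0\le\bar u\le Lz$, and $\bar u_t(T)=P_Tg$.

Let $\beta(\mu)=\int_0^Te^{-t\mu}dt>0$. Then $\beta(A)g=\bar u(T)-u_0$, whose $L^2$ norm is at most $C$. Fix $k=2d+2$. The function $\mu^ke^{-t\mu}/\beta(\mu)$ is bounded for $\mu\ge-\omega_0$ and $T\le t\le2T$. Thus

$$\|\partial_t^{k+1}\bar u(t)\|_2\le C,\qquad T\le t\le2T.$$

Choose a polynomial $\zeta$ such that, for $0\le j\le k$, the moment $\int_0^1s^j\zeta(s)\,ds$ equals $1$ if $j=1$ and $0$ otherwise. For $0<\varepsilon\le\min\{1,T\}$, Taylor's formula gives

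$$P_Tg=\varepsilon^{-1}\int_0^1\bar u(T+\varepsilon s)\zeta(s)\,ds+E_\varepsilon,\qquad\|E_\varepsilon\|_2\le C\varepsilon^k.$$

By (2.3) and (3.7), $z(T+t)\le L^2z(t)$. So the first term is bounded in absolute value by $C\varepsilon^{-2}Y$, and (3.10) yields

$$|q|\le C\varepsilon^{-2}(1+Y)+C|E_\varepsilon|.$$

For large $\sigma$ take $\varepsilon=\sigma^{-1/4}$. By Lemma 3.3 with $p=k$ and Chebyshev's inequality,

$$|\{|q|>2C\sigma\}|\le|\{1+Y>\sigma^{1/2}\}|+|\{|E_\varepsilon|>1\}|\le C'\sigma^{-d-1}.$$

Consequently $\|q\|_d\le C$.

Finally, for bounded $f$, Duhamel's formula for the heat equation gives

$$\|P_tf\|_\infty\le Ct^{-1/2}\|f\|_d+C\|q\|_d\int_0^t(t-s)^{-1/2}\|P_sf\|_\infty\,ds.$$

The singular Gronwall inequality [9, Lemma 7.1.1] implies $\|P_tf\|_\infty\le Ct^{-1/2}\|f\|_d$ for $0<t\le T$. Hence $\|P_Tg\|_\infty\le C$ and $Y\le\int_0^TP_t1\,dt+Th(T)\le C$. Now (3.10) proves (3.2). ∎

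## 4. Existence and uniqueness.

### 4.1. Existence theorem.

Fix $F,b,u_0$ as in Assumption 1, and define

$$\Phi=\{\varphi\in H^2(\Omega):\ \Delta\varphi\in L^\infty(\Omega),\ \varphi=b(T)\text{ on }\partial\Omega,\ \inf\varphi>0\}.$$

By elliptic regularity, $\Phi\subset C^1(\overline\Omega)$ and $\|\varphi_1-\varphi_2\|_{C^1}\le C\|\Delta(\varphi_1-\varphi_2)\|_\infty$. So $\varphi\mapsto\Delta\varphi$ identifies $\Phi$ with an open subset of $L^\infty(\Omega)$, and we give $\Phi$ this topology. On each compact subset of $\Phi$, Assumption 1 holds with a single $L$.

We use the Leray–Schauder degree [5], and the Sard–Smale theorem in the following form [17]: a proper $C^1$ Fredholm map of index zero between open subsets of Banach spaces has an open dense set of regular values.

**Theorem 4.1.** *Suppose that $d\le5$ or that Assumption 2 holds. For every $\varphi\in\Phi$, the solutions of (1.1)–(1.2) form a nonempty compact subset of $L^\infty(\Omega)$. For $\varphi$ in an open dense subset of $\Phi$, their number is finite and odd.*

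*Proof.* Define a continuous compact map of $L^\infty(\Omega)$ by

$$\mathcal T(q)=\frac{\Delta\varphi+F(T)-u_t[q](T)+\|q\|_\infty\,(u[q](T)-\varphi)}{\varphi}.$$

Equation (1.1) at $t=T$ shows that

$$\varphi\,(\mathcal T(q)-q)=(A+\|q\|_\infty)(u[q](T)-\varphi).\tag{4.1}$$

The operator $A+\|q\|_\infty$ is injective, even when $A$ is not. So the fixed points of $\mathcal T$ are exactly the solutions of the inverse problem.

For $0\le s\le1$, let $\mathcal T_s$ be the map associated with the data $s(F,b,u_0,\varphi)+(1-s)(0,1,1,1)$. These data satisfy Assumption 1 with one constant $L$, and satisfy Assumption 2 if the original data do. By Theorem 3.1 or 3.3, all fixed points of this compact homotopy lie in one open ball $B_R$.

For $s=0$ we have $u[q]=z$, and $z(T)-1=-\beta(A)q$ with $\beta(\mu)=\int_0^Te^{-t\mu}dt>0$. Thus $q=0$ is the only fixed point. Moreover,

$$\mathcal T_0(q)=P_Tq-\|q\|_\infty\int_0^TP_tq\,dt,$$

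so that

$$\|\mathcal T_0(q)\|_\infty\le e^{T\|q\|_\infty}\big(\|e^{T\Delta}1\|_\infty+T\|q\|_\infty\big)\|q\|_\infty.$$

Since $\|e^{T\Delta}1\|_\infty<1$, we have $\|\mathcal T_0(q)\|_\infty<\|q\|_\infty$ on a small sphere. By excision and homotopy invariance,

$$\deg(I-\mathcal T,B_R,0)=\deg(I-\mathcal T_0,B_R,0)=1.\tag{4.2}$$

This proves existence.

Next consider the map

$$\mathcal G(q)=\Delta u[q](T)=q\,u[q](T)+u_t[q](T)-F(T)$$

from the open set $\{q:\inf u[q](T)>0\}$ to $\Delta\Phi$. Its derivative is multiplication by $u[q](T)$ plus a compact operator. So $\mathcal G$ is Fredholm of index zero.

The map $\mathcal G$ is also proper. Indeed, if $\varphi_n=u[q_n](T)$ converges in $\Phi$, then $q_n$ is bounded by (3.2). The identity $q_n=(\Delta\varphi_n+F(T)-u_t[q_n](T))/\varphi_n$ then gives a convergent subsequence. In particular, every solution set is compact.

At a regular value the solution set is also discrete, and hence finite. Let $q$ be one of these solutions, and let $S$ be the derivative of $u[\cdot](T)$ at $q$, which is injective. The factor multiplying $\|q\|_\infty$ in $\mathcal T$ vanishes at $q$, so $\mathcal T$ is Fréchet differentiable there. By (4.1),

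$$\mathcal T'(q)-I=\varphi^{-1}(A+\|q\|_\infty)S,$$

which is injective. Each solution therefore has index $\pm1$, and (4.2) shows that their number is odd. ∎

**Remark 1.** Under Assumption 2, comparison gives $u[q](T)\ge L^{-1}e^{-T\|q\|_\infty}$. So the range of $q\mapsto u[q](T)$ on $L^\infty(\Omega)$ is exactly $\Phi$. It depends on the inputs only through $b(T)$.

### 4.2. Uniqueness without an admissible set.

The potentials given by Theorem 4.1 may change sign, so uniqueness in a class $0\le q\le M$ does not identify them. The next result applies to all bounded potentials. Its proof is a weighted version of the classical positivity argument, compare [10, 16].

**Theorem 4.2.** *Let $d\ge1$, let $F,b,u_0$ be as in Assumption 1, and let $q\in L^\infty(\Omega)$. Suppose that*

$$F_t\ge0,\qquad b_t\ge0,\qquad0\le-\Delta u_0+qu_0\le F(0).\tag{4.3}$$

*Put $\varphi=u[q](T)$. There are $\varepsilon_0,C_0>0$ such that every $\psi\in\Phi$ with $\|\Delta(\psi-\varphi)\|_\infty\le\varepsilon_0$ is the final state of exactly one $\tilde q\in L^\infty(\Omega)$, and*

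$$\|\tilde q-q\|_\infty\le C_0\|\Delta(\psi-\varphi)\|_\infty.$$

*Proof.* Condition (4.3) implies Assumption 2. By comparison, it also gives $P_tu_0\le u_0$.

Take any $\tilde q\in L^\infty(\Omega)$, put $p=\tilde q-q$, and mark the objects belonging to $\tilde q$ with a tilde. Split $\tilde u=\tilde u^0+\tilde u^1$, where $\tilde u^0$ has source $\mathcal Lu_0$ and has initial and boundary value $u_0$. Then

$$\tilde u^0_t(t)=-\tilde P_t(pu_0),\qquad\tilde u^0(T)-\tilde P_Tu_0\ge L^{-1}\tilde h(T)>0.\tag{4.4}$$

The function $y=\tilde u^1_t$ has source $F_t$, boundary value $b_t$ and initial value $F(0)-\mathcal Lu_0$. Hence $y\ge0$ and $\int_0^Ty\,dt=\tilde u^1(T)$. The function $u_t$ has the same three data, with potential $q$. So $u_t(T)-y(T)=\int_0^TP_{T-s}(py(s))\,ds$.

Subtracting the equations for $u$ and $\tilde u$ at $t=T$, we obtain

$$A(u(T)-\tilde u(T))=\mathcal K_{\tilde q}\,p,\qquad\mathcal K_{\tilde q}f:=f\tilde u(T)-\tilde P_T(fu_0)-\int_0^TP_{T-s}(fy(s))\,ds.\tag{4.5}$$

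We claim that $\mathcal K_{\tilde q}$ is injective. Suppose $\mathcal K_{\tilde q}f=0$. Take absolute values, multiply by $u_0$ and use the symmetry of both semigroups:

$$
\begin{aligned}
\int_\Omega|f|u_0\tilde u(T)&\le\int_\Omega|f|\Big(u_0\tilde P_Tu_0+\int_0^Ty(s)P_{T-s}u_0\,ds\Big)\\
&\le\int_\Omega|f|u_0\big(\tilde P_Tu_0+\tilde u^1(T)\big).
\end{aligned}
$$

By (4.4), this forces $f=0$. Hence (4.5) shows that $q$ is the only bounded potential with final state $\varphi$.

Differentiating (4.5) at $\tilde q=q$ gives $-AS=\mathcal K_q$, where $S$ is the derivative of $u[\cdot](T)$ at $q$. So $\mathcal G'(q)=\Delta S$ is injective. Being Fredholm of index zero, it is invertible, and $\mathcal G$ is a diffeomorphism near $q$.

Since $\mathcal G$ is proper and $\mathcal G^{-1}(\Delta\varphi)=\{q\}$, all solutions for $\psi$ close to $\varphi$ lie in this neighborhood of $q$. The inverse function theorem gives the conclusion. ∎

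**Remark 2.** Condition (4.3) holds if $0\le q\le M$, the inputs satisfy [19, Assumption 1], and $\Delta u_0\le0$. For example, $u_0$ may be a positive constant.

## 5. Consequences for the loss function.

Fix $F,b,u_0$ as in Assumption 1, and let $\psi\in\Phi$ be the processed measurement. A mollified measurement can be given the boundary value $b(T)$ by adding a harmonic function, which does not change its Laplacian.

Let $u_\theta$ and $q_\eta$ be tanh networks of arbitrary size. The residuals are

$$\mathcal R_{int}=(\partial_t-\Delta+q_\eta)u_\theta-F,\qquad\mathcal R_{sb}=(u_\theta-b)|_{\partial\Omega_T},$$

$$\mathcal R_{tb}=u_\theta(0)-u_0,\qquad\mathcal R_d=u_\theta(T)-\psi.$$

For $\lambda>0$, the loss of [19] is

$$
\begin{aligned}
J_\lambda={}&\|q_\eta\mathcal R_d\|_2^2+\|\Delta\mathcal R_d\|_2^2+\lambda\|\mathcal R_{int}\|^2_{H^1(0,T;L^2(\Omega))}\\
&+\|\mathcal R_{tb}\|_2^2+\|q_\eta\mathcal R_{tb}\|_2^2+\|\Delta\mathcal R_{tb}\|_2^2+\|\mathcal R_{sb}\|^2_{H^2(0,T;L^2(\partial\Omega))}.
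\end{aligned}
$$

For $K\ge1$, let $\mathcal N_K$ be the set of network pairs such that $u_\theta\ge1/K$ at $t=0$ and $t=T$, and such that

$$\mathcal R_{int},\ \partial_t\mathcal R_{int},\quad\mathcal R_{sb},\ \partial_t\mathcal R_{sb},\ \partial_t^2\mathcal R_{sb},\quad\mathcal R_{tb},\ \Delta\mathcal R_{tb},\quad\mathcal R_d,\ \nabla\mathcal R_d,\ \Delta\mathcal R_d$$

are bounded by $K$ in the maximum norm. Apart from $\nabla\mathcal R_d$, these are the derivatives which occur in $J_\lambda$.

**Theorem 5.1.**

*(i) The norms $\|q_\eta\|_\infty$ are bounded on $\mathcal N_K$ for every $K$ if and only if $d\le5$. The bound is independent of the network architecture.*

*(ii) Suppose that $d\le5$ or that Assumption 2 holds. Choose $L$ so that Assumption 1 holds with $\varphi=\psi$, and let $C$ be the constant in (3.2). Then*

$$\inf\{J_\lambda(u_\theta,q_\eta):\ \|q_\eta\|_\infty\le C+1\}=0.$$

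*Proof.* We use that tanh networks approximate any smooth function in the $C^3$ norm on compact sets [15, Theorem 4.1].

(i) A pair in $\mathcal N_K$ solves (1.1)–(1.2) with the data

$$(F+\mathcal R_{int},\ b+\mathcal R_{sb},\ u_0+\mathcal R_{tb},\ \psi+\mathcal R_d).$$

These satisfy Assumption 1 with a constant depending only on $K$ and $(F,b,u_0,\psi)$. For $d\le5$, Theorem 3.1 gives the bound.

For $d\ge6$, the pairs $(u_n,q_n)$ of Theorem 3.2(i) have uniformly bounded residuals in all the listed norms, and $u_n=1$ at $t=0,T$. Sufficiently accurate network approximations of them lie in one set $\mathcal N_K$, and their potentials are unbounded.

(ii) By Theorem 4.1 there is $q$ with $\|q\|_\infty\le C$ and $u[q](T)=\psi$. Write $u=u[q]$. The function $w=u-b$ has zero initial and boundary values, and

$$w_t-\Delta w=g:=F-b_t+\Delta b-qu\in C^1([0,T];L^2).$$

Approximate $g$ in this space by finite sums $g_n$ of Dirichlet eigenfunctions of $-\Delta$ with coefficients polynomial in $t$. The corresponding solutions $w_n$ are smooth. By (2.2) for the heat equation, they converge to $w$ in $C^1([0,T];L^2)\cap C([0,T];H^2)$.

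For the pair $(b+w_n,q)$ we have $\mathcal R_{sb}=\mathcal R_{tb}=0$ and $\mathcal R_d\to0$ in $H^2$. Also,

$$\mathcal R_{int}=g_n-g+q(w_n-w)\to0\quad\text{in }C^1([0,T];L^2).$$

So the loss of this pair tends to zero.

Finally, $J_\lambda$ is continuous on $C^3(\overline\Omega\times[0,T])\times L^2(\Omega)$. For fixed $n$, approximate $b+w_n$ by a network in $C^3$. Approximate $q$ in $L^2$ by a smooth function bounded by $C$, and approximate that function uniformly by a network. This proves (ii). ∎

**Remark 3.** By (ii), a small loss gives no evidence that the measurement is accurate, since every $\psi\in\Phi$ can be fitted. Suppose, on the other hand, that (4.3) holds and that $\|\Delta(\psi-\varphi)\|_\infty\le C\delta^{1/3}$, as in the mollification estimate [19, Lemma 2.1]. For small $\delta$, Theorem 4.2 shows that exactly one bounded potential fits $\psi$, and that its error is $O(\delta^{1/3})$ in the maximum norm.

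## 6. Concluding remarks.

For sources of arbitrary sign, positive initial and final states bound the potential exactly when $d\le5$. For nonnegative sources and positive boundary values, they do so in every dimension. In both cases the inverse problem is solvable for every positive final state with bounded Laplacian and compatible boundary values.

Two questions remain open here. For $d\ge6$ and sign-changing sources, we have shown that compactness fails, but we have not decided whether existence can fail. We also do not know whether Theorem 4.2 holds under the monotonicity assumptions of [19] without the condition $-\Delta u_0+qu_0\ge0$. Finally, Theorem 5.1 concerns the continuous loss, and makes no claim about quadrature errors or the convergence of training.
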